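\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand\GG{\mathcal G}
\newcommand\HH{\mathcal H}
\newcommand\DD{\mathcal D}
\newcommand\PP{\mathbf P}
\newcommand\CC{\mathbf C}
\newcommand\BB{\mathbf B}
\newcommand\UU{\mathbf U}
\newcommand\RR{\mathbb R}
\newcommand\id{\mathrm{id}}
\newcommand\op{\mathrm{op}}
\newcommand\Set{\mathbf{Set}}
\newcommand\Rel{\mathbf{Rel}}
\renewcommand\Game{\mathbf{Game}}
\newcommand\sq{\mathbin{\square}}

\title{Compositional Game Theory via Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghani, Hedges, Winschel and Zahn showed that open games over sets, taken up to isomorphism of strategy sets, form a symmetric monoidal category. We give a short proof in which no axiom is checked separately on games. Once a strategy profile is fixed, play and coplay define a relation, and the context seen by a component is determined by which relations can consistently be put in its place. All the axioms are then inherited at once from functions and relations. The same description of contexts shows that simultaneous move games and perfect information sequential games, with finitely many players and pure strategies, are represented with the correct best responses.
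\end{abstract}

\section{Introduction}\label{sec:introduction}

A theory is \emph{compositional} when a system can be understood from its parts, and this is only useful if the answer does not depend on the order in which the parts were assembled. For the \emph{open games} of Ghani, Hedges, Winschel and Zahn \cite{ghwz}, that guarantee is the theorem that sequential and simultaneous play form a symmetric monoidal category. In this paper we give a simpler proof of that theorem.

The difficulty lies in the best responses. A composite game hands each of its components a \emph{context}, built from the strategies of the others, and the formula for this context follows the bracketing of the composite. The two sides of an axiom therefore produce different formulas, which have to be compared for each component of each axiom.

We avoid these comparisons by characterising the context instead of computing it. Fix a strategy profile and read every component as a constraint on the values carried by its wires. Now remove one component and put an arbitrary relation in the hole. We show that the context of that component is determined by the set of relations for which the constraints still have a solution. Since this set is defined purely in terms of relations, it is unchanged by any rearrangement that is valid for relations, and this includes every axiom of a symmetric monoidal category. The only calculation with local contexts is Lemma \ref{lem:local}, which eliminates two variables from each of three formulas.

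The theorem has several earlier proofs. The paper \cite{ghwz} refers for them to Hedges' thesis \cite{thesis} and to \cite{morphisms}. The proofs in \cite{morphisms} and \cite[Section 2]{bayesian} start from the symmetric monoidal category of lenses, introduce left and right operators on contexts, and then treat the axioms in turn. Hedges \cite{semantics} axiomatises the structure on contexts that such a verification needs, and Atkey et al.\ \cite{atkey} divide it among constructions on arrows, bimodules and graded arrows, each with its own laws. These works also cover variants of open games which we do not consider. For the original theorem, our proof needs neither the category of lenses nor any laws for operators on contexts, and it never expands a composite of three or four games. The only outside fact we use is that sets form a symmetric monoidal category under cartesian product, both with functions and with relations as morphisms.

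The closest predecessor of our method is \cite{semantics}, where open games are built over the Int-construction and a context is a morphism running in the opposite direction. The link between lenses and the Int-construction is already noted in \cite{ghwz}, and Fiaschi and Censi \cite{codesign} apply \cite{semantics} to monotone relations. Reading an open system as a relation is Willems' behavioural approach \cite{willems}, and replacing the equations of one component is Pearl's notion of intervention \cite{pearl}. Our contribution is to use these ideas to transfer equations from relations back to the original open games.

The paper is organised as follows. Section \ref{sec:open-games} recalls the definitions, and Section \ref{sec:relations} translates them into relations. The main theorem is proved in Section \ref{sec:category}. In Section \ref{sec:classical} we obtain the two representation theorems of \cite{ghwz} by the same method, and Section \ref{sec:conclusion} concludes.

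\section{Open games}\label{sec:open-games}

All definitions in this section are those of \cite{ghwz}. Sets are arbitrary, and in particular may be empty or infinite.\footnote{The open games of a given type form a proper class. To form the quotient below literally, take all sets from a fixed universe.} We write $1 = \{*\}$.

\begin{definition}
A \emph{context} of type $(X,S) \to (Y,R)$ is a pair $\kappa = (x,k)$ with $x : X$ and $k : Y \to R$. An \emph{open game} $\GG : (X,S) \to (Y,R)$ consists of
\begin{itemize}
\item A set $\Sigma_\GG$ of \emph{strategy profiles}
\item For each $\sigma : \Sigma_\GG$, a \emph{play function} $\PP_\sigma : X \to Y$ and a \emph{coplay function} $\CC_\sigma : X \times R \to S$
\item For each context $\kappa$ of this type, a \emph{best response relation} $\BB_\GG(\kappa) \subseteq \Sigma_\GG \times \Sigma_\GG$
\end{itemize}
\end{definition}

Thus moves travel forwards from $X$ to $Y$, utilities travel backwards from $R$ to $S$, and a context supplies the initial state and the utility of each possible move.

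A game is \emph{strategically trivial} if it has a single profile, which is a best response to itself in every context. Functions $f : X \to Y$ and $g : R \to S$ give a strategically trivial game $(f,g)$ with $\PP_*(x) = f(x)$ and $\CC_*(x,r) = g(r)$.

\begin{definition}\label{def:operators}
The games $\HH \circ \GG$ and $\GG \otimes \HH$ both have strategy profiles $\Sigma_\GG \times \Sigma_\HH$. In both, $((\sigma,\tau),(\sigma',\tau')) \in \BB(\kappa)$ iff
\begin{equation}\label{eq:best}
(\sigma,\sigma') \in \BB_\GG(\kappa_\GG) \text{ and } (\tau,\tau') \in \BB_\HH(\kappa_\HH)
\end{equation}
Play, coplay and the \emph{local contexts} $\kappa_\GG, \kappa_\HH$ at $(\sigma,\tau)$ are as follows.

For $\GG : (X,S) \to (Y,R)$ and $\HH : (Y,R) \to (Z,Q)$, the game $\HH \circ \GG : (X,S) \to (Z,Q)$ has, for $\kappa = (x,k)$,
\begin{align*}
\PP_{(\sigma,\tau)}(x) &= \PP_\tau(\PP_\sigma(x)) \\
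\CC_{(\sigma,\tau)}(x,u) &= \CC_\sigma(x, \CC_\tau(\PP_\sigma(x),u)) \\
\kappa_\GG &= (x,\ \lambda y . \CC_\tau(y, k(\PP_\tau(y)))) \\
\kappa_\HH &= (\PP_\sigma(x),\ k)
\end{align*}

For $\GG : (X_1,S_1) \to (Y_1,R_1)$ and $\HH : (X_2,S_2) \to (Y_2,R_2)$, the game
\[ \GG \otimes \HH : (X_1 \times X_2, S_1 \times S_2) \to (Y_1 \times Y_2, R_1 \times R_2) \]
has, for $\kappa = (x,k)$ and with subscripts denoting components,
\begin{align*}
\PP_{(\sigma,\tau)}(x) &= (\PP_\sigma(x_1), \PP_\tau(x_2)) \\
\CC_{(\sigma,\tau)}(x,r) &= (\CC_\sigma(x_1,r_1), \CC_\tau(x_2,r_2)) \\
\kappa_\GG &= (x_1,\ \lambda y_1 . k(y_1, \PP_\tau(x_2))_1) \\
\kappa_\HH &= (x_2,\ \lambda y_2 . k(\PP_\sigma(x_1), y_2)_2)
\end{align*}
\end{definition}

On objects we put $(X_1,S_1) \otimes (X_2,S_2) = (X_1 \times X_2, S_1 \times S_2)$ and $I = (1,1)$. The \emph{structure games} are the games $(\theta,\theta^{-1})$, where $\theta$ is the identity, associator, a unitor or the symmetry of $(\Set,\times,1)$, or the inverse of one of these, taken at the forward and at the backward sets respectively.

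\begin{definition}
For games of the same type, $\GG \sim \GG'$ means that some bijection $i : \Sigma_\GG \to \Sigma_{\GG'}$ satisfies $\PP_{i(\sigma)} = \PP_\sigma$ and $\CC_{i(\sigma)} = \CC_\sigma$ for all $\sigma$, and carries $\BB_\GG(\kappa)$ onto $\BB_{\GG'}(\kappa)$ for all $\kappa$.
\end{definition}

Such bijections include the identities and are closed under inverses and composites, so $\sim$ is an equivalence relation. Both operators respect it: the product of two such bijections preserves play, coplay and the local contexts in Definition \ref{def:operators}, and hence also condition \eqref{eq:best}.

\section{Open games as relations}\label{sec:relations}

A \emph{relation} $T : (X,S) \to (Y,R)$ is an ordinary relation from $X \times S$ to $Y \times R$, which we write as a predicate $T(x,s;y,r)$. Relations have their usual composition and product:
\begin{align*}
&(T' \circ T)(x,s;z,u) \\
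&\qquad \iff \exists y,r .\ T(x,s;y,r) \wedge T'(y,r;z,u) \\
&(T \otimes T')(x,s;y,r) \\
&\qquad \iff T(x_1,s_1;y_1,r_1) \wedge T'(x_2,s_2;y_2,r_2)
\end{align*}
We call this category $\Rel$. It is the usual symmetric monoidal category of relations, with $(X,S)$ standing for the set $X \times S$ and the element $((x_1,x_2),(s_1,s_2))$ standing for $((x_1,s_1),(x_2,s_2))$. Accordingly, its identities and structure morphisms relate $(x,s)$ to $(\theta(x),\theta(s))$, for $\theta$ as above.

\begin{definition}
Let $\GG : (X,S) \to (Y,R)$ be an open game. Its \emph{graph} at $\sigma : \Sigma_\GG$ is the relation
\[ \Gamma_\sigma(x,s;y,r) \iff y = \PP_\sigma(x) \wedge s = \CC_\sigma(x,r) \]
A context $(x,k)$ \emph{admits} a relation $T$ of the same type, written $(x,k) \Vdash T$, if
\[ \exists s,y .\ T(x,s;y,k(y)) \]
\end{definition}

In words, a context admits $T$ if the constraint $T$ can be met when the state is $x$ and utilities are given by $k$. Notice that the graph of a structure game $(\theta,\theta^{-1})$ is the corresponding structure morphism of $\Rel$.

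To treat the two operators together, we let $a \sq b$ stand for either $b \circ a$ or $a \otimes b$.

\begin{lemma}\label{lem:graph}
The graph of $\GG \sq \HH$ at $(\sigma,\tau)$ is $\Gamma_\sigma \sq \Gamma_\tau$.
\end{lemma}

\begin{IEEEproof}
For $\otimes$ both sides consist of the same four equations. In $\Gamma_\tau \circ \Gamma_\sigma$ the intermediate values are forced to be $y = \PP_\sigma(x)$ and $r = \CC_\tau(y,u)$. Substituting them into $z = \PP_\tau(y)$ and $s = \CC_\sigma(x,r)$ gives the play and coplay of $\HH \circ \GG$.
\end{IEEEproof}

The next lemma is the heart of the proof. It says that a local context is what remains after solving the equations of the other component.

\begin{lemma}\label{lem:local}
Let $\kappa$ be a context for $\GG \sq \HH$, with local contexts $\kappa_\GG, \kappa_\HH$ at $(\sigma,\tau)$. For all relations $T$ of the appropriate type,
\begin{align*}
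\kappa \Vdash T \sq \Gamma_\tau &\iff \kappa_\GG \Vdash T \\
\kappa \Vdash \Gamma_\sigma \sq T &\iff \kappa_\HH \Vdash T
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let $\kappa = (x,k)$. The statement $\kappa \Vdash \Gamma_\tau \circ T$ says that there are $s,y,r,z$ with
\[ T(x,s;y,r), \quad z = \PP_\tau(y), \quad r = \CC_\tau(y,k(z)) \]
Eliminating $r$ and $z$ leaves $\kappa_\GG \Vdash T$.

The statement $\kappa \Vdash T \circ \Gamma_\sigma$ says that there are $s,y,r,z$ with
\[ T(y,r;z,k(z)), \quad y = \PP_\sigma(x), \quad s = \CC_\sigma(x,r) \]
Eliminating $s$ and $y$ leaves $\kappa_\HH \Vdash T$.

The statement $\kappa \Vdash T \otimes \Gamma_\tau$ says that there are $s_1,s_2,y_1,y_2$ with
\begin{gather*}
T(x_1,s_1;y_1,k(y_1,y_2)_1), \\
y_2 = \PP_\tau(x_2), \quad s_2 = \CC_\tau(x_2,k(y_1,y_2)_2)
\end{gather*}
Eliminating $s_2$ and $y_2$ leaves $\kappa_\GG \Vdash T$. The case $\Gamma_\sigma \otimes T$ is the same with the factors exchanged.
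\end{IEEEproof}

\begin{lemma}\label{lem:separate}
If $\Sigma_\GG$ is nonempty, then two contexts for $\GG$ that admit the same relations are equal.
\end{lemma}

\begin{IEEEproof}
Let the contexts be $(x,k)$ and $(x',k')$, and take $\sigma : \Sigma_\GG$. For each $y : Y$, the first context admits the one-element relation $\{ (x, \CC_\sigma(x,k(y)); y, k(y)) \}$. So does the second, which means that $x' = x$ and $k'(y) = k(y)$. There is at least one such $y$, namely $\PP_\sigma(x)$.
\end{IEEEproof}

{\em Relationship with Backpropagation:} If we think of $\Vdash$ as a pairing, then Lemma \ref{lem:local} says that taking a local context is the transpose of composing with a graph, and Lemma \ref{lem:separate} says that transposes are unique. Gradients are characterised in the same way, which is why they do not depend on how a network is cut into layers. We use this only as intuition; a formal connection between learning and open games is given in \cite{learners}.

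\section{The monoidal category of open games}\label{sec:category}

We now pass from two components to any finite number.

\begin{definition}
An \emph{expression} is a well-typed term built with $\circ$ and $\otimes$ from typed variables $v_i : (X_i,S_i) \to (Y_i,R_i)$, each of which occurs only once, and from strategically trivial games, which we call \emph{constants}.
\end{definition}

An expression $E$ can be evaluated in three ways:
\begin{itemize}
\item In $\Set$, by assigning a function $X_i \to Y_i$ to each $v_i$, and reading constants as their play functions and $\otimes$ as $\times$
\item In $\Rel$, by assigning a relation to each $v_i$, and reading constants as their graphs
\item In open games, by assigning a game $\GG_i$ to each $v_i$; we call the result $E(\GG)$
\end{itemize}
The set of profiles of $E(\GG)$ is an iterated product of singletons and of the sets $\Sigma_{\GG_i}$, each taken once, so we identify it with $\prod_i \Sigma_{\GG_i}$. For a profile $\sigma$, let $E[\sigma]$ be the value of $E$ in $\Rel$ when each $v_j$ is assigned $\Gamma_{\sigma_j}$. Let $E[\sigma, i \mapsto T]$ be the value when $v_i$ is assigned $T$ instead.

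\begin{proposition}\label{prop:value}
Let $\sigma$ be a profile of $E(\GG)$. The graph of $E(\GG)$ at $\sigma$ is $E[\sigma]$. Moreover, for each context $\kappa$ for $E(\GG)$ there are contexts $\kappa_i$ for the games $\GG_i$ such that, for all $T$ and $\sigma'$,
\begin{gather}
\kappa_i \Vdash T \iff \kappa \Vdash E[\sigma, i \mapsto T] \label{eq:hole} \\
(\sigma,\sigma') \in \BB_{E(\GG)}(\kappa) \iff \forall i .\ (\sigma_i,\sigma'_i) \in \BB_{\GG_i}(\kappa_i) \label{eq:all}
\end{gather}
Each $\kappa_i$ is uniquely determined by \eqref{eq:hole}.
\end{proposition}

\begin{IEEEproof}
The first claim follows from Lemma \ref{lem:graph} by induction on $E$. Uniqueness is Lemma \ref{lem:separate}, which applies because $\sigma_i : \Sigma_{\GG_i}$.

We construct the $\kappa_i$ by induction on $E$. For a variable $v_i$, take $\kappa_i = \kappa$. For a constant there is nothing to construct, and both sides of \eqref{eq:all} are true. For $E = E' \sq E''$, let $\kappa'$ and $\kappa''$ be the local contexts of $E'(\GG)$ and $E''(\GG)$ at $\sigma$, and take the contexts $\kappa_i$ that the induction hypothesis provides for these. Then \eqref{eq:all} follows from \eqref{eq:best}. If $v_i$ occurs in $E'$, then
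\begin{align*}
\kappa_i \Vdash T &\iff \kappa' \Vdash E'[\sigma, i \mapsto T] \\
&\iff \kappa \Vdash E'[\sigma, i \mapsto T] \sq E''[\sigma]
\end{align*}
by the induction hypothesis and Lemma \ref{lem:local}, since $E''[\sigma]$ is the graph of $E''(\GG)$. This is \eqref{eq:hole}. If $v_i$ occurs in $E''$, use the other half of Lemma \ref{lem:local}.
\end{IEEEproof}

The point of \eqref{eq:hole} is that it mentions $E$ only through its values in $\Rel$.

\begin{proposition}\label{prop:transfer}
Let $E$ and $F$ be expressions with the same type and the same variables. If $E = F$ holds under all assignments in $\Set$ and in $\Rel$, then $E(\GG) \sim F(\GG)$ for all open games $\GG_i$.
\end{proposition}

\begin{IEEEproof}
Both sets of profiles are identified with $\prod_i \Sigma_{\GG_i}$, which gives the bijection. Fix a profile $\sigma$. The two play functions are the values of $E$ and $F$ in $\Set$ at the functions $\PP_{\sigma_i}$, so they agree. The two graphs agree by Proposition \ref{prop:value}. Hence so do the coplay functions, because $\CC_\sigma(x,r)$ is the unique $s$ with $\Gamma_\sigma(x,s;\PP_\sigma(x),r)$. Finally, for any context $\kappa$, condition \eqref{eq:hole} is the same for $E$ and $F$. It therefore determines the same contexts $\kappa_i$, and by \eqref{eq:all} the best responses to $\sigma$ agree.
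\end{IEEEproof}

\begin{theorem}[{\cite[Section V]{ghwz}}]\label{thm:main}
Pairs of sets and $\sim$-classes of open games form a symmetric monoidal category $\Game$, with composition $\circ$, monoidal product $\otimes$ and unit $I$. Its identities, associators, unitors and symmetries are the classes of the structure games.
\end{theorem}

\begin{IEEEproof}
We saw in Section \ref{sec:open-games} that $\circ$ and $\otimes$ are defined on classes. The axioms of a symmetric monoidal category \cite{maclane} are:
\begin{itemize}
\item Associativity and the unit laws for $\circ$
\item The equation $\id \otimes \id = \id$ and the interchange law
\[ (v_3 \circ v_1) \otimes (v_4 \circ v_2) = (v_3 \otimes v_4) \circ (v_1 \otimes v_2) \]
\item Naturality of the associator, unitors and symmetry
\item The equations between structure morphisms alone: inverses, pentagon, triangle, hexagon and involutivity of the symmetry
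\end{itemize}
Each is an equation between two terms in the same variables, with every variable occurring once on each side, whose constants are structure games. The play functions and graphs of the structure games are the structure morphisms of $\Set$ and $\Rel$. Since these categories are symmetric monoidal, each equation holds in both, and Proposition \ref{prop:transfer} applies.
\end{IEEEproof}

Directly from Definition \ref{def:operators} we also have $(f',g') \circ (f,g) \sim (f' \circ f, g \circ g')$ and $(f,g) \otimes (f',g') \sim (f \times f', g \times g')$. So $(-,-) : \Set \times \Set^\op \to \Game$ is a strict symmetric monoidal functor, and the structure in Theorem \ref{thm:main} is exactly the one described in \cite{ghwz}.

\section{Simultaneous and sequential games}\label{sec:classical}

The other two theorems of \cite{ghwz} say that suitable composites of decisions have the best responses of classical games. Both can be read off from Proposition \ref{prop:value}. As in \cite{ghwz}, which builds on \cite{escardo}, we describe the goals of players by selection functions.

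Fix sets of moves $X_1,\ldots,X_n$, sets of outcomes $R_1,\ldots,R_n$, an outcome function $q : \prod_j X_j \to \prod_j R_j$, and selection functions $\delta_i : (X_i \to R_i) \to \mathcal P(X_i)$. Utility maximisation is the case $R_i = \RR$ and $\delta_i = \arg\max$. Player $i$ observes an element of $O_i$, where $O_i = 1$ in the \emph{simultaneous} game and $O_i = \prod_{j<i} X_j$ in the \emph{sequential} game. Let $o_i : \prod_j X_j \to O_i$ be the projection.

A pure strategy profile is a tuple of functions $\sigma_i : O_i \to X_i$. For $y : X_i$, let $\UU_i(y,\sigma)$ be the play in which player $i$ deviates to $y$. This is the solution $x$ of
\[ x_i = y, \qquad x_j = \sigma_j(o_j(x)) \text{ for } j \neq i \]
which exists and is unique because $o_j$ reads only earlier moves. For the same reason $o_i(\UU_i(y,\sigma))$ is always equal to the observation $h_i$ that player $i$ makes when everybody follows $\sigma$. The \emph{classical best response relation} holds of $(\sigma,\sigma')$ iff, for all $i$,
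\begin{equation}\label{eq:classical}
\sigma'_i(h_i) \in \delta_i(\lambda y . q(\UU_i(y,\sigma))_i)
\end{equation}
For utility maximisers its fixpoints are the pure Nash equilibria.

\begin{definition}
The \emph{decision} $\DD_i : (O_i,1) \to (X_i,R_i)$ has as profiles the functions $\sigma : O_i \to X_i$, with $\PP_\sigma = \sigma$ and $\CC_\sigma(o,r) = *$, and with $(\sigma,\sigma') \in \BB_{\DD_i}(o,k)$ iff $\sigma'(o) \in \delta_i(k)$.
\end{definition}

Let $v_i$ have the type of $\DD_i$. The diagrams used in \cite{ghwz} are the following expressions $E : I \to (\prod_j X_j, \prod_j R_j)$. In the simultaneous case $E$ is $v_1 \otimes \cdots \otimes v_n$, with its source identified with $I$. In the sequential case $E = E_n$, where $E_0 = \id_I$ and
\[ E_i = (\id \otimes v_i) \circ (\Delta,\pi_1) \circ E_{i-1} \]
Here $\Delta : O_i \to O_i \times O_i$ copies the history, and $\pi_1$ is the projection $(\prod_{j<i} R_j) \times 1 \to \prod_{j<i} R_j$.

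\begin{theorem}[{\cite[Sections VII and VIII]{ghwz}}]
In both cases the profiles of $E(\DD)$ are the pure strategy profiles, and $\BB_{E(\DD)}(*,q)$ is the classical best response relation.
\end{theorem}

\begin{IEEEproof}
The set of profiles is $\prod_i (O_i \to X_i)$. Under an assignment of relations $T_j$, the value of $E$ relates $(*,*)$ to $(x,r)$ iff
\[ T_j(o_j(x),*;x_j,r_j) \text{ for all } j \]
In the simultaneous case this is the definition of $\otimes$. In the sequential case, stage $i$ passes on the earlier moves and outcomes unchanged and imposes the $i$th condition.

Hence $(*,q) \Vdash E[\sigma, i \mapsto T]$ iff some $x$ satisfies $x_j = \sigma_j(o_j(x))$ for all $j \neq i$, together with $T(o_i(x),*;x_i,q(x)_i)$. The solutions of these equations are exactly the plays $\UU_i(y,\sigma)$, so the condition says
\[ (h_i,\ \lambda y . q(\UU_i(y,\sigma))_i) \Vdash T \]
By Proposition \ref{prop:value} this context is $\kappa_i$, and \eqref{eq:all} becomes \eqref{eq:classical}.
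\end{IEEEproof}

\section{Conclusions and future work}\label{sec:conclusion}

We have shown that the context of a component in a composite open game is determined by the relations that can take its place. This one fact gives both the axioms of a symmetric monoidal category and the agreement with classical best responses.

We have treated the deterministic open games over sets defined in \cite{ghwz}, and not the double category of \cite{morphisms} or the generalisations in \cite{bayesian} and \cite{atkey}. It is natural to ask whether the method extends to Bayesian open games, with nonnegative matrices in place of relations. The main thing to find would be a substitute for Lemma \ref{lem:separate}, since contexts there are equivalence classes defined by a coend.

\end{document}
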